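# The Optimal Grid-Uniform Local Rate of Homogeneous Modulus-Based Multisplitting TOR Methods for the Five-Point Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2017, Zhang and Gu introduced global modulus-based synchronous multisplitting multi-parameters TOR methods and remarked that the extra parameters can speed up convergence. In this paper, we determine the largest possible speed-up for their test matrix, the naturally ordered five-point Laplacian plus $\mu I$, with $0<\mu\le1$. We consider homogeneous multisplittings, whose coefficients are asymptotically constant on large squares of the grid. Their best local convergence factor, taken uniformly over grid sizes and nondegenerate solutions, is $1-\Theta(\mu^{2/3})$. The lower bound holds with one absolute constant for any number of splittings, and two splittings attain it. In the same setting, the usual assumption $\Omega\ge D$ allows only $1-\Theta(\mu)$, whereas projected SOR achieves $1-c\sqrt\mu$.

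**Keywords:** modulus-based method; linear complementarity problem; multisplitting; convergence factor; lower bound

## 1. Introduction

The linear complementarity problem LCP$(q,A)$ asks for vectors $z$ and $r$ with

$$r=Az+q\ge0,\qquad z\ge0,\qquad z^Tr=0. \tag{1}$$

A solution is *nondegenerate* if $z+r>0$.

Bai introduced modulus-based splitting methods for (1) in [1]. Bai and Zhang gave multisplitting versions [2], and Zhang and Li let each splitting have its own parameters [3]. Zhang and Gu added a second acceleration parameter and a global relaxation, obtaining the GMSMMTOR method [4]. Remarks 1 and 2 of [4] assert that these parameters permit faster convergence. The experiments there use the five-point Laplacian plus $\mu I$, and the iteration counts depend on $\mu$ but hardly at all on the grid size. We ask how small such a grid-uniform convergence factor can be made.

Cvetković and Kostić enlarged the known convergence region [5]. Cvetković, Hadjidimos and Kostić optimized a convergence bound under the assumption $\Omega\ge D=\operatorname{diag}(A)$ [6]; see [7] for a recent survey. Two other results might suggest that $1-c\sqrt\mu$ is attainable. The modulus method with exact linear solves attains it [8], and projected SOR inherits Young's theory near a nondegenerate solution [9,10].

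We show that, for homogeneous multisplittings in the natural order, the optimal grid-uniform local factor is instead $1-\Theta(\mu^{2/3})$. The obstruction is a sparse periodic set of points with $z_i=0$, which makes an aggressively tuned iteration unstable. We know of no earlier lower bound of this kind, and of no earlier scheme in this class proved to beat the order $\mu$. The lower bound also applies to global error estimates. The matching upper bound is local.

## 2. Notations and Lemmas

Vectors are indexed by $\{1,\dots,m\}^2$ in the natural order and are extended by zero. Put $(Lu)_{ij}=u_{i-1,j}$, $(Fu)_{ij}=u_{i,j-1}$, and

$$A_1=2I-L-L^T,\quad A_2=2I-F-F^T,\quad \hat A=A_1+A_2,\quad A=\hat A+\mu I,$$

where $0<\mu\le1$. Thus $D=(4+\mu)I$. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute.

The first two lemmas serve the lower bound. Take finitely many numbers $c_k>0$ and $b_k,f_k\ge0$ with $\sum c_k=1$ and $s_k=b_k+f_k<1$. For $|\zeta_1|=|\zeta_2|=1$ and $t>0$, define

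$$a(\zeta)=\mu+|1-\zeta_1|^2+|1-\zeta_2|^2,\qquad \frac1{\phi(\zeta)}=\sum_k\frac{c_k}{1-b_k\zeta_1-f_k\zeta_2}, \tag{2}$$

$$\phi_t=\phi(e^{\mathrm it},e^{\mathrm it}),\qquad \frac1{P(t)}=\sum_k\frac{c_k}{1-s_k+t},\qquad \sigma(t)=\frac{tP'(t)}{P(t)}.$$

We use the coordinates $\zeta=(e^{\mathrm i\xi},e^{\mathrm i(\xi+\Delta)})$, with $\xi,\Delta$ reduced to $(-\pi,\pi]$.

**Lemma 1.** *The following statements hold.*

*(i) $|\phi|^2\le2\operatorname{Re}\phi$, and hence $|\phi|\le2$.*

*(ii) $P$ is increasing, $P(t)/t$ is decreasing, and $t\le P(t)\le1+t$. Moreover, $|\phi_t|\asymp P(t)$ for $t\le\pi$, and $|\arg\phi_t|\gtrsim\sigma(t)-t$ for $t\le1$.*

*(iii) $|\partial_\xi\phi|\le8/(|1-\zeta_1||1-\zeta_2|)$.*

**Proof.** Part (i) follows from $\operatorname{Re}\frac1{1-w}\ge\frac12$ for $|w|<1$.

The first assertions of (ii) follow from the definition. The numbers $1/(1-s_ke^{\mathrm it})$ lie in the first quadrant and have modulus $\asymp1/(1-s_k+t)$. So $|\phi_t|\asymp P(t)$, and

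$$|\sin\arg\phi_t|=|\phi_t|\operatorname{Im}\frac1{\phi_t}\gtrsim P(t)\sum_k\frac{c_ks_kt}{(1-s_k+t)^2}\ge\sigma(t)-t.$$

For (iii), we use the separation argument of the Gauss–Lucas theorem. The points $w_k=b_k\zeta_1+f_k\zeta_2$ lie in the triangle with vertices $0,\zeta_1,\zeta_2$. The distance from $1$ to $[0,\zeta_j]$ is at least $|1-\zeta_j|/2$. Its distance to $[\zeta_1,\zeta_2]$ is at least $|1-\zeta_1||1-\zeta_2|/2$. So its distance $d$ to the triangle is at least $|1-\zeta_1||1-\zeta_2|/4$.

Choose $|e|=1$ with $\operatorname{Re}(\bar e(1-w_k))\ge d$ for all $k$. Then

$$\frac1{|\phi|}\ge\operatorname{Re}\frac e\phi\ge d\sum_k\frac{c_k}{|1-w_k|^2}\ge d\,\Big|\partial_\xi\frac1\phi\Big|.$$

Hence $|\partial_\xi\phi|\le|\phi|/d\le 2/d$. □

For integers $N_1\ge N_2\ge100$, let $Z(s)$ consist of the $K=N_1N_2$ points with $\xi\in s+2\pi\mathbb Z/N_1$ and $\Delta\in2\pi\mathbb Z/N_2$. Put

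$$V(s)=\sum_{\zeta\in Z(s),\ \Delta\ne0}\frac{\phi(\zeta)}{a(\zeta)},\qquad p=P(1/N_1),\qquad Y=p(1+|\log p|)N_1^2.$$

**Lemma 2.** *Suppose that $\mu N_2^2\le1$.*

*(i) Over the points of $Z(s)$ with $\Delta\ne0$,*
$$\max a^{-1}\lesssim N_2^2,\qquad\sum a^{-1}\lesssim K\log N_2,\qquad\sum a^{-2}\lesssim KN_2^2.$$

*(ii) Let $0<t\le1/N_1$. Over the points of $Z(t)$ with $\Delta=0$ and $\xi\ne t$, we have $\sum a^{-1}\lesssim N_1^2$ and $\sum|\phi|/a\lesssim Y$.*

*(iii) $\operatorname{Re}V(s)\gtrsim K(1+p^2\log N_2)$.*

*(iv) $V(0)$ is real, and for $|s-s'|\le2\pi/N_1$,*
$$|V(s)-V(s')|\lesssim N_2^2\,(1+|s-s'|K\log N_1).$$

**Proof.** We have $a\gtrsim\xi^2+\Delta^2$. For fixed $\Delta\neq0$, the two sums in (i) are $O(N_1/|\Delta|)$ and $O(N_1/|\Delta|^3)$. Summing over $\Delta$ gives (i).

In (ii), the $j$th point on either side has $|\xi|\asymp j/N_1$. By Lemma 1, $|\phi|\lesssim\min\{1,jp\}$ there. Summing over $j$ gives (ii).

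In (iii), every term has nonnegative real part. Keep only those with $0<\Delta\le1/2$ and $\Delta\le\xi\le2\Delta$. There are $\gtrsim N_1\Delta$ of them for each $\Delta$. They satisfy $a\lesssim\Delta^2$ and $|1-b_k\zeta_1-f_k\zeta_2|\gtrsim1-s_k+\Delta$, so $\operatorname{Re}\phi\ge|\phi|^2/2\gtrsim P(\Delta)^2$. Thus

$$\operatorname{Re}V(s)\gtrsim N_1\sum_{0<\Delta\le1/2}P(\Delta)^2/\Delta.$$

Now use $P(\Delta)\ge\max\{\Delta,p\}$.

In (iv), $V(0)$ is real because $Z(0)$ is closed under conjugation. Lemma 1(iii), together with $|\partial_\xi a|\lesssim\sqrt a$ and $\max_j|1-\zeta_j|\gtrsim|\Delta|$, gives

$$|\partial_\xi(\phi/a)|\lesssim|\Delta|^{-3}\big(|1-\zeta_1|^{-1}+|1-\zeta_2|^{-1}\big).$$

Fix $\Delta\ne0$ and shift $\xi$ by $s'-s$. The $O(1)$ terms with $\xi$ within $4\pi/N_1$ of $0$ or $-\Delta$ change by $O(\Delta^{-2})$. The others change by $O(|s-s'||\Delta|^{-3}N_1\log N_1)$ in total. Sum over $\Delta$. □

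The next three lemmas serve the upper bound. Put

$$M_1=\operatorname{diag}(1+1/i)-L,\qquad M_2=\operatorname{diag}(1+1/j)-F,\qquad M_0=M_1+M_2.$$

The matrices $M_1,M_2$ come from the triangular factorizations of $A_1,A_2$. For complex $u$, put

$$W(u)=\langle\hat Au,u\rangle,\qquad Q(u)=\operatorname{Re}\langle\hat Au,M_0^Tu\rangle.$$

In a sum such as $\sum\chi u^2$, products are pointwise and there is no conjugation. Call $\chi:\mathbb Z^2\to\mathbb C$ a *$\tau$-weight* if $|\chi|\le1$ and its values at adjacent points differ by at most $\tau$.

**Lemma 3.** *We have $\|M_0^Tu\|_2\le2\sqrt{W(u)}$ and $\|\hat Au\|_2^2\le2Q(u)$. For every $\tau$-weight $\chi$,*
$$\Big|\sum\chi\,(\hat Au)(M_0^Tu)\Big|\le Q(u)+C\tau W(u).$$

**Proof.** Write $Q=Q_{11}+Q_{12}+Q_{21}+Q_{22}$, where $Q_{bc}=\operatorname{Re}\langle A_bu,M_c^Tu\rangle$. Summation over a suppressed grid index is understood.

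Let $g=M_1^Tu$ and $e_i=(i-1)/i$. Expansion gives $\langle A_1u,u\rangle=\sum e_{i+1}|g_i|^2\ge\frac12\|g\|_2^2$. This and its analogue in $j$ prove the first inequality. Also $(A_1u)_i=g_i-e_ig_{i-1}$, so

$$2g_i(A_1u)_i=(A_1u)_i^2+g_i^2-e_i^2g_{i-1}^2. \tag{3}$$

The Hermitian version of (3) sums to

$$2Q_{11}=\|A_1u\|_2^2+\sum_{i<m}(1-e_{i+1}^2)|g_i|^2+|g_m|^2.$$

Multiply (3) by $\chi_i$ and use $|\chi_i-e_{i+1}^2\chi_{i+1}|\le1-e_{i+1}^2+\tau$. This gives $|\sum\chi gA_1u|\le Q_{11}+C\tau W$.

For a mixed term, let $d_{ij}=u_{i+1,j}-u_{ij}$ for $0\le i\le m$. Summation by parts in $i$ gives $Q_{12}=\operatorname{Re}\langle d,M_2^Td\rangle$ and

$$\sum\chi(A_1u)(M_2^Tu)=\sum\chi\, d\,(M_2^Td)+O(\tau W).$$

In the index $j$,

$$2d_j(M_2^Td)_j=(d_j-d_{j+1})^2+2d_j^2/j+d_j^2-d_{j+1}^2. \tag{4}$$

The Hermitian version of (4) sums to

$$2Q_{12}=|d_1|^2+\sum_{j=1}^m\big(|d_j-d_{j+1}|^2+2|d_j|^2/j\big)\ge\langle A_1u,A_2u\rangle.$$

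Multiplying (4) by $\chi_j$ and summing gives $|\sum\chi\, d\,M_2^Td|\le Q_{12}+C\tau W$.

The other two terms are symmetric. Adding the four proves the lemma. □

**Lemma 4.** *Let $\|u\|_2=1$ and let $n\ge1$ be an integer. There is a $(2/n)$-weight $\chi$ with $\operatorname{Re}\sum\chi u^2\ge1-Cn^2W(u)$.*

**Proof.** For $b\in n\mathbb Z^2$, let $u^{[b]}$ be the mean of $u$ over the square of side $2n$ centred at $b$. Let $\vartheta_b$ be an argument of $u^{[b]}$. Then

$$|u|^2-\operatorname{Re}(e^{-2\mathrm i\vartheta_b}u^2)=2\big(\operatorname{Im}e^{-\mathrm i\vartheta_b}u\big)^2\le2|u-u^{[b]}|^2.$$

Let $\chi$ be the piecewise bilinear interpolant of the values $e^{-2\mathrm i\vartheta_b}$. Multiply the inequality by the hat function at $b$, sum, and apply the discrete Poincaré inequality on each square. □

The last lemma is a standard type of maximum-norm resolvent estimate.

**Lemma 5.** *If $\nu\ne0$ and $|\arg\nu|\le2\pi/3$, then*
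$$\|(\hat A+\nu I)^{-1}\|_1\lesssim|\nu|^{-1},\qquad\|(\hat A+\nu I)^{-1}M_0\|_1\lesssim|\nu|^{-1/2}.$$

**Proof.** For $|\arg s|\le\pi/3$, let $h_s$ be the sequence on $\mathbb Z$ with Fourier transform $H(\xi)=e^{-s(2-2\cos\xi)}$. We claim that $\|h_s\|_1\lesssim1$ and that its first difference has norm $\lesssim|s|^{-1/2}$.

For $|s|\le1$, use $\|h_s\|_1\le e^4$. For $|s|\ge1$, Cauchy–Schwarz and Parseval give

$$\|h_s\|_1\lesssim|s|^{1/4}\|H\|_2+|s|^{-1/4}\|H'\|_2\lesssim1.$$

Multiplying $H$ by $e^{\mathrm i\xi}-1$ gains $|s|^{-1/2}$ in both terms, which proves the claim.

The resolvent kernel on $\mathbb Z^2$ is $\int e^{-\nu s}h_s\otimes h_s\,ds$, taken along the ray $\arg s=-\frac12\arg\nu$. By odd $2(m+1)$-periodic extension, $v=(\hat A+\nu I)^{-1}f$ therefore satisfies $\|v\|_\infty\lesssim|\nu|^{-1}\|f\|_\infty$. All its first differences, including those at the boundary, are $O(|\nu|^{-1/2}\|f\|_\infty)$. Hence so are $v_{ij}/i$, $v_{ij}/j$ and $M_0^Tv$. Take transposes. □

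## 3. Homogeneous Global Modulus-Based Multisplitting TOR Methods

For a given $\mu$, a *scheme* consists of an integer $l\geq1$, numbers $\omega>0$, $\alpha_k>0$, $\beta_k,\gamma_k\ge0$ for $1\le k\le l$, and the following matrices for each $m$:

1. a positive diagonal matrix $\Omega$;
2. nonnegative diagonal weights $E_k$ with $\sum E_k=I$;
3. matrices $L_k,F_k\ge0$ with $L_k+F_k\le L+F$.

For our matrix, the last condition is exactly the triangularity and compatibility assumption of [4]. We fix the scaling constant $\gamma=2$ of [4], and write $x_\pm=\max\{\pm x,0\}$. Method 1 of [4] then takes the following form.

**Method 1 (GMSMMTOR [4]).** *Given $x^{(0)}$, compute*

$$x^{(n+1)}=x^{(n)}-G\big(Ax^{(n)}_+-\Omega x^{(n)}_-+q\big),$$

*where*

$$G=2\omega\sum_{k=1}^l\alpha_kE_k(\alpha_k\Omega+D-\beta_kL_k-\gamma_kF_k)^{-1}. \tag{5}$$

*The approximation to $(z,r)$ is $(x^{(n)}_+,\Omega x^{(n)}_-)$.*

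The solution of (1) gives the fixed point $x_*=z-\Omega^{-1}r$. Suppose it is nondegenerate. Let $S$ be the support of $z$, and let $\Pi_S$ be the coordinate projection onto $S$. Near $x_*$, each step multiplies the error by

$$T_S=I-G\big(A\Pi_S+\Omega(I-\Pi_S)\big). \tag{6}$$

Every $S$ occurs for some $q$. Define the *grid-uniform local convergence factor*

$$R=\inf\Big\{\varrho>0:\ \sup_{m,S,n}\varrho^{-n}\|T_S^n\|_\infty<\infty\Big\}.$$

A scheme is *homogeneous* if there is a sequence of grid squares, with side lengths tending to infinity, on which its matrices converge uniformly entrywise as follows:

- $\Omega$ tends to $\theta I$ for some $\theta>0$;
- each $E_k$ tends to a multiple of $I$;
- each $L_k$ and $F_k$ tends to a linear combination of $L$ and $F$.

**Remark 1.** Nothing is required outside these squares. With a fixed scalar $\Omega$, the class contains all constant-coefficient schemes. It also contains the usual decompositions into $l$ strips or blocks with piecewise constant weights, with or without overlap. All parameters, including $l$, may depend on $\mu$.

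**Remark 2.** The matrix $T_S^n$ is the derivative of $x^{(0)}\mapsto x^{(n)}$ at $x_*$. Hence any global estimate $\|x^{(n)}-x_*\|_\infty\le B\varrho^n\|x^{(0)}-x_*\|_\infty$, with $B$ independent of $m$ and $q$, has $\varrho\ge R$.

Our example is the following scheme, in which $\kappa$ is a small absolute constant.

**Method 2.** *Put $\varepsilon=\mu^{1/3}$, $\theta=\kappa\varepsilon^2$ and $\Lambda=\operatorname{diag}(2+\varepsilon+1/i+1/j)$. In Method 1, take*

$$l=2,\quad\Omega=\theta I,\quad\omega=\tfrac14,\quad\alpha_1=\tfrac13,\quad\alpha_2=2,\quad\beta_k=\gamma_k=\tfrac12(4+\mu+\alpha_k\theta).$$

*Take $L_k=2L\Lambda^{-1}$ and $F_k=2F\Lambda^{-1}$, and determine the weights from*

$$E_1+E_2=I,\qquad\frac{\alpha_1}{\beta_1}E_1+\frac{\alpha_2}{\beta_2}E_2=\Lambda^{-1}.$$

The weights are nonnegative because $2I\le\Lambda\le5I$, $\alpha_1/\beta_1<1/5$ and $\alpha_2/\beta_2>1/2$. The squares $[m/2,m]^2$ show that the scheme is homogeneous. By (5),

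$$G=\tfrac14M^{-1},\qquad M=\Lambda-L-F=M_0+\varepsilon I.$$

So a step can be carried out with one forward substitution. Table 1 summarizes the results.

**Table 1.** Grid-uniform local convergence for $A=\hat A+\mu I$.

| Method | Best value of $1-R$ | Ref. |
|---|---|---|
| Homogeneous GMSMMTOR, $\Omega\ge D$ | $\Theta(\mu)$ | Remark 3 |
| Homogeneous GMSMMTOR, any $\Omega$ and $l$ | $\Theta(\mu^{2/3})$ | Theorems 1 and 2 |
| Projected SOR | at least $\sqrt\mu/10$ | [9,10], Section 5 |

## 4. Convergence Analysis

In 2013, Bai and Zhang proved convergence of the multisplitting AOR method for $H_+$-matrices with $\Omega\ge D$ [2]. In 2014, Cvetković, Hadjidimos and Kostić found Gauss–Seidel with $\Omega=D$ to be the best modulus-based AOR method in that range, as judged by their convergence bound [6]. The next two theorems concern the actual factor, and they allow every positive $\Omega$.

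**Theorem 1.** *There is an absolute constant $C$ such that every homogeneous scheme for $A=\hat A+\mu I$, $0<\mu\le1$, satisfies*

$$R\ge1-C\mu^{2/3}.$$

*Moreover, $1-R\le\min\{\theta,2\mu/\theta\}$.*

Fourier analysis of SOR goes back at least to [11]. The use of sparse constrained points is suggested by the homogenization of perforated domains [12]. The link between growth and phase in Lemma 1(ii) is in the spirit of Bode's gain–phase relation.

**Proof.** We may assume that $\eta=1-R>0$.

*Step 1. Passage to $\mathbb Z^2$.* An entry of $G$ depends only on the data in the rectangle spanned by its two indices. The entry of $T_S$ in row $(i,j)$ and column $(i',j')$ vanishes unless $i\ge i'-1$ and $j\ge j'-1$. Thus each entry of $T_S^n$ is a continuous function of finitely many nearby data.

Centre the squares of the homogeneous scheme at the origin and pass to the limit. For every $S\subset\mathbb Z^2$ and $\varrho>R$, Fatou's lemma shows that the limiting matrix (6) has $\sup_n\varrho^{-n}\|T_S^n\|_\infty<\infty$. Hence every eigenvalue with a bounded eigenvector has modulus at most $R$.

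Taking $S=\emptyset$ shows that the nonnegative limiting matrix $G$ is bounded. Delete the splittings whose limiting weight is zero. The symbol of $G$ is then $g=g_0/\phi$, where $g_0>0$ and $\phi$ has the form (2); boundedness forces $s_k<1$.

Apply $T_\emptyset$ and $T_{\mathbb Z^2}$ to the waves $\zeta_1^{-i}\zeta_2^{-j}$. We obtain

$$|1-\theta g|\le R,\qquad|1-ag|\le R.$$

At $\zeta=(-1,-1)$, the second inequality gives $g_0\le1/2$. Averaging $1-\theta g$ over the torus gives $\eta\le\theta g_0$. At $\zeta=(1,1)$ we have $\theta g\le2$ and $\eta\le\mu g$. At $\zeta=(e^{\mathrm i\sqrt\mu},e^{\mathrm i\sqrt\mu})$ we have $\eta\le3\mu|g|$. Therefore

$$\eta\le\theta,\qquad\eta\le2\mu/\theta,\qquad P(\sqrt\mu)\lesssim\mu/\eta. \tag{7}$$

*Step 2. A necessary condition for stability.* Let $\sqrt\mu\le t\le\min\{1,\sqrt\theta\}$ and $N_1\ge N_2\ge100$. Put $V=V(t)$, $\Gamma=(\theta|V|/|\phi_t|)^{1/2}$, and

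$$\mathcal E=\frac1\Gamma+\frac{\Gamma t^2}\theta+\frac{\Gamma(Y+N_2^2)}{|V|}+(\theta N_1^2+tN_2^2)\log N_1.$$

We claim that

$$\mathcal E\gtrsim\sigma(t). \tag{8}$$

Suppose instead that $\mathcal E\le c\,\sigma(t)$ with $c$ sufficiently small. Since $\sigma\le1$, we have $\Gamma\ge1$ and $tN_1\le1$, so Lemma 2 applies. Choose

$$\mathbb Z^2\setminus S=\{(i,j):\ N_1\mid i+j,\ \ N_2\mid j\}.$$

Multiplication by the indicator of this set sends each wave with $\zeta\in Z(t)$ to the mean of all $K$ such waves. For $\lambda=1+g_0\delta$, the matrix of $\lambda I-T_S$ on their span is therefore

$$\operatorname{diag}(g)\big[\operatorname{diag}(\delta\phi+a)+K^{-1}(\theta-a)\mathbf 1^T\big].$$

Let $a_t=a(e^{\mathrm it},e^{\mathrm it})\le3t^2$, and let a prime denote omission of the point $(e^{\mathrm it},e^{\mathrm it})$. The determinant of the bracket is $K^{-1}\Phi(\delta)\prod'(\delta\phi+a)$, where

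$$\Phi(\delta)=\delta\phi_t+\theta+(\delta\phi_t+a_t)\,{\sum}'\,\frac{\delta\phi+\theta}{\delta\phi+a}.$$

Let $\delta_*^2=-\theta/(\phi_tV)$. Then $|\delta_*V|=\Gamma$ and $|\delta_*\phi_t|=\theta/\Gamma$. For $|\delta|\le2|\delta_*|$, Lemma 2(i) and (ii) give $|\delta\phi/a|\lesssim\mathcal E$ in every primed term. Expanding, and using $|V|\gtrsim K$, we get

$${\sum}'\,\frac{\delta\phi+\theta}{\delta\phi+a}=\delta V+O\big(|\delta|Y+|\delta|^2KN_2^2+\theta N_1^2\log N_1\big)=\delta V+O(\Gamma\mathcal E).$$

Hence

$$\Phi(s\delta_*)/\theta=1-s^2+O(\mathcal E)\qquad(|s|\le2).$$

By Rouché's theorem, $\Phi$ has a zero $\delta=\delta_*(1+O(\mathcal E))$.

Lemma 2(iii) and (iv) give $|\arg V|\lesssim\mathcal E$. Since $t\le\mathcal E$, Lemma 1 gives $\sigma(t)\lesssim|\arg\phi_t|\le\pi/2$. So the sign of $\delta_*$ can be chosen to make $\operatorname{Re}\delta_*\gtrsim\sigma(t)|\delta_*|$. The corresponding zero has $\operatorname{Re}\delta>0$, so $|\lambda|>1$. This contradicts Step 1 and proves (8).

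*Step 3. Choice of the periodic set.* Suppose the theorem is false. Then there is a sequence of values of $\mu$ and of schemes with $\eta/\mu^{2/3}\to\infty$. By (7), far enough along this sequence,

$$\theta\to0,\qquad\theta^3\le\mu\le\theta^{3/2},\qquad P(\sqrt\mu)=o(\sqrt\theta).$$

Put $\ell=\log(1/\theta)$, so that $\int_{\sqrt\mu}^{\sqrt\theta}dt/t\le\ell$. Passing to a subsequence, one of the following cases always holds. In each we find parameters with $\mathcal E=o(\sigma(t))$.

**Case 1: $P(\sqrt\theta)\le\theta^{0.45}$.** Put $\tau=\max\{1/\ell,\,P(\sqrt\mu)/\sqrt\theta\}$, which tends to zero. Choose $t_1<t_2$ with $P(t_1)=\tau\sqrt\theta$ and $P(t_2)=e^3\tau\sqrt\theta$. Then $\sqrt\mu\le t_1<t_2\le e^3\tau\sqrt\theta$, and

$$\int_{t_1}^{t_2}\sigma(t)\frac{dt}t=3>\int_{t_1}^{t_2}\Big(\frac t{t_2}+\frac1\ell\Big)\frac{dt}t.$$

So some $t\in[t_1,t_2]$, with $\sigma=\sigma(t)$, satisfies $\sigma\ge1/\ell$ and $t\lesssim\tau\sigma\sqrt\theta$.

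Take $N_2=\lceil\theta^{-1/8}\rceil$ and put

$$V_0=\frac1{2\pi N_2}\sum_{\Delta\ne0}\int_{-\pi}^{\pi}\frac\phi a\,d\xi.$$

For every $N_1\ge N_2$, this is the mean of $V(s)/K$ over one period in $s$. Lemma 2 gives

$$1\lesssim|V_0|\lesssim\ell,\qquad V/K=V_0+O(N_2^2N_1^{-1}\log N_1).$$

Now take

$$N_1=\Big\lceil\frac{P(t)}{\theta\tau^2\sigma^2N_2|V_0|}\Big\rceil=\theta^{-3/8+o(1)}.$$

Then $\Gamma\asymp1/(\tau\sigma)\le\ell^2$, and the first two terms of $\mathcal E$ are $O(\tau\sigma)$.

Since $P(t)/t$ decreases, $1/N_1\le p\le\theta^{-0.05}/N_1$. Hence $Y/K\lesssim\ell\,\theta^{0.075}$. Each of $N_2^2/K$, $\theta N_1^2$ and $tN_2^2$ is at most $\theta^{1/4+o(1)}$. Thus $\mathcal E=o(\sigma)$.

**Case 2: $P(\sqrt\theta)>\theta^{0.45}$.** Since $P(t)/t$ decreases, $P(\theta^{0.53})\ge\theta^{0.48}$. So $P$ rises from $\theta^{0.5}$ to $\theta^{0.48}$ on an interval of logarithmic length at most $\ell$. Some $t\in[\sqrt\mu,\theta^{0.53}]$ therefore satisfies

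$$\theta^{0.5}\le P(t)\le\theta^{0.48},\qquad\sigma(t)\ge0.02.$$

Take $J=\lceil\log\ell\rceil$, $N_2=\lceil\sqrt{P(t)/\theta}\,\rceil$ and $N_1=J^2N_2$. With $b=|V|/K$, Lemma 2 gives $1+p^2\ell\lesssim b\lesssim\ell$, and $\Gamma\asymp J\sqrt b$. Consequently,

$$\frac1\Gamma+\frac{\Gamma N_2^2}{|V|}\lesssim\frac1J,\qquad\frac{\Gamma Y}{|V|}\lesssim\frac{J^3\sqrt p}{\sqrt{1+p^2\ell}}\le J^3\ell^{-1/4}.$$

Also $t^2/\theta\le\theta^{0.06}$, $\theta N_1^2\lesssim J^4\theta^{0.48}$ and $tN_2^2\lesssim\theta^{0.01}$. Thus $\mathcal E\to0$.

Both cases contradict (8). □

**Theorem 2.** *There are absolute constants $\kappa,\mu_0,C>0$ such that, for $0<\mu\le\mu_0$, Method 2 satisfies*

$$\|T_S^n\|_\infty\le C\mu^{-6}\Big(1-\frac{\kappa}{80}\mu^{2/3}\Big)^n$$

*for all $m$, $S$ and $n$. In particular, it converges locally at every nondegenerate solution, and $R\le1-\kappa\mu^{2/3}/80$.*

**Proof.** We choose $\kappa$ small first, and then $\mu_0$. Implied constants do not depend on $\kappa$. Put $\varrho=1-\theta/80$, and let $\lambda=1+\delta/4$ with $|\lambda|\ge\varrho$. Then

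$$\operatorname{Re}\delta\ge-\theta/20-|\delta|^2/8, \tag{9}$$

$$\lambda I-T_S=\tfrac14M^{-1}X,\qquad X=\delta M+A\Pi_S+\theta(I-\Pi_S).$$

We bound $X^{-1}$ in three ranges of $|\delta|$. The first two use weighted column dominance.

Define $\pi_0=1$ and $\pi_i-\pi_{i-1}=\varepsilon^2\sum_{i\le n\le1/\varepsilon}1/n$, so that $1\le\pi_i\le1+\varepsilon$. Put $v_{ij}=\pi_i+\pi_j\in[2,3]$. At a grid point, write

$$e=\varepsilon+1/i+1/j,\qquad v^\pm=v_{i\pm1,j}+v_{i,j\pm1}.$$

For small $\varepsilon$ we have $0\le v^+-2v\le\varepsilon$, and hence $0\le\Lambda v-v^+\le3e$. Moreover,

$$(4+\mu)v-v^+-v^-\ge\varepsilon^2(e-3\varepsilon)_++2\varepsilon^3\ge\tfrac23\varepsilon^2e.$$

For a column in $S$, use (9) and $|1+\delta|\le1+\operatorname{Re}\delta+|\delta|^2/2$. The weighted diagonal entry exceeds the weighted off-diagonal entries by at least

$$|4+\mu+\delta\Lambda|v-|1+\delta|v^+-v^-\ge\tfrac23\varepsilon^2e-3e\Big(\frac\theta{20}+\frac{|\delta|^2}8\Big)-3|\delta|^2\ge\frac\mu2-5|\delta|^2.$$

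For a column outside $S$, the excess is at least $|\delta\Lambda+\theta|v-|\delta|v^+$. Here $v^+\le(\Lambda-\varepsilon/2)v$, and (9) gives

$$|\delta\Lambda+\theta|^2\ge(\Lambda-\theta)^2|\delta|^2+\theta^2/2.$$

So this excess is always at least $\varepsilon|\delta|/2$, and it is at least $0.4\,\theta$ when $|\delta|\le\theta/10$.

Write any vector as $x=x'+x''$ with $x'=\Pi_Sx$. The two column estimates give

$$\frac\mu2\|x'\|_1+c\,\varepsilon(|\delta|+\theta)\|x''\|_1\le3\|Xx\|_1+5|\delta|^2\|x'\|_1. \tag{10}$$

**Case 1: $|\delta|^2\le\mu/20$.** The last term of (10) can be absorbed, so $\|X^{-1}\|_1\lesssim1/(\varepsilon\theta)$.

**Case 2: $\mu/20\le|\delta|^2\le\kappa\varepsilon^2$.** By (9), $\operatorname{Re}\delta\ge-|\delta|/2$. So $\nu=\mu+\varepsilon\delta$ has $|\arg\nu|\le2\pi/3$ and $|\nu|\gtrsim\varepsilon|\delta|$. Apply Lemma 5 to

$$(\hat A+\nu I)x'=Xx-\delta M_0x-(\varepsilon\delta+\theta)x''.$$

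This gives

$$\|x'\|_1\lesssim\frac{\|Xx\|_1}{\varepsilon|\delta|}+\kappa^{1/4}\|x\|_1+\Big(1+\frac\theta{\varepsilon|\delta|}\Big)\|x''\|_1.$$

For small $\kappa$, it follows that

$$|\delta|^2\|x'\|_1\lesssim\|Xx\|_1+\sqrt\kappa\,\varepsilon|\delta|\,\|x''\|_1.$$

Substitution in (10) again gives $\|X^{-1}\|_1\lesssim1/(\varepsilon\theta)$.

**Case 3: $|\delta|\ge\sqrt\kappa\,\varepsilon$.** Let $\|u\|_2=1$. Put $\varepsilon'=\varepsilon+\theta/\delta$ and $\theta'=\theta-\mu$, so that $|\varepsilon'-\varepsilon|\le\sqrt\kappa\,\varepsilon$ and $0<\theta'<\theta$. Define

$$w=M_0^Tu+\varepsilon'u,\qquad y=\delta w+\hat Au-\theta'u.$$

Then $X^Tu$ equals $y$ on $S$ and $\delta w$ outside $S$. Hence

$$\sum|yw|\le\|X^Tu\|_2\big(\|w\|_2+\|y\|_2/|\delta|\big)\lesssim\theta^{-1/2}\|X^Tu\|_2. \tag{11}$$

We claim that

$$(1+|\delta|)\sum|yw|>\varepsilon\theta. \tag{12}$$

Suppose not. We first show that $u$ varies slowly. Taking the real part of $\langle y,w\rangle$ and using (9), we get

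$$Q+\tfrac12\varepsilon W\le\varepsilon\theta+\theta\|w\|_2+\big(\theta/20+|\delta|^2/8\big)\|w\|_2^2, \tag{13}$$

where $Q=Q(u)$ and $W=W(u)$. We also have

$$|\delta|\|w\|_2^2\le|\langle y,w\rangle|+(\|\hat Au\|_2+\theta)\|w\|_2.$$

Multiply this by $|\delta|$, and use Young's inequality and Lemma 3. This yields

$$|\delta|^2\|w\|_2^2\le2\varepsilon\theta+2\theta^2+4Q.$$

Lemma 3 also gives $\|w\|_2\le2\varepsilon+2\sqrt W$. Insert both bounds in (13), and use $2\theta\sqrt W\le\varepsilon W/8+8\theta^2/\varepsilon$. We obtain $Q/2+\varepsilon W/4\lesssim\varepsilon\theta$, that is,

$$Q\lesssim\varepsilon\theta,\qquad W\lesssim\theta. \tag{14}$$

Next we use the product $yw$ without conjugation. By (14) and Lemma 4, there is an $O(\sqrt\theta)$-weight $\chi$ with $\operatorname{Re}\sum\chi u^2\ge1/2$. Since $\|w-\varepsilon u\|_2\lesssim\sqrt\kappa\,\varepsilon$, we have $|\sum\chi w^2|\ge\varepsilon^2/4$ for small $\kappa$. On the other hand,

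$$\delta\sum\chi w^2=\sum\chi yw-\sum\chi(\hat Au)(M_0^Tu)-\varepsilon'\sum\chi u\hat Au+\theta'\sum\chi uw.$$

Each term on the right is $O(\varepsilon\theta)$:

- the first, because (12) fails;
- the second, by Lemma 3 and (14);
- the third, because summation by parts gives $|\sum\chi u\hat Au|\lesssim W+\sqrt{\theta W}\lesssim\theta$;
- the fourth, because $\|w\|_2\lesssim\varepsilon$.

Thus $|\delta|\lesssim\theta/\varepsilon=\kappa\varepsilon$. For small $\kappa$ this contradicts $|\delta|\ge\sqrt\kappa\,\varepsilon$, and (12) follows. By (11) and (12),

$$\|X^{-1}\|_2\lesssim(1+|\delta|)/(\varepsilon\theta^{3/2}).$$

**Conclusion of the proof.** The three cases show that every eigenvalue of $T_S$ has modulus less than $\varrho$. On the circle $|\lambda|=\varrho$ we have $|\delta|\le8$. For small $\mu$, the norm of $X^{-1}$ there is at most $\mu^{-2}$, in either the 1-norm or the 2-norm.

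We pass to the maximum norm by the Combes–Thomas argument [13]. The matrix $X$ has bounded entries and couples only neighbours. Fix a grid point $b$ and conjugate $X$ by $\operatorname{diag}\exp(c\mu^2\operatorname{dist}(\cdot,b))$. For small $c$, this changes $X$ by at most $\mu^2/2$ in either norm. Therefore

$$|(X^{-1})_{b'b}|\le2\mu^{-2}\exp\big(-c\mu^2\operatorname{dist}(b',b)\big),$$

and so $\|X^{-1}\|_\infty\lesssim\mu^{-6}$. The theorem now follows from

$$T_S^n=\frac1{2\pi\mathrm i}\oint_{|\lambda|=\varrho}4\lambda^nX^{-1}M\,d\lambda.\qquad\square$$

**Remark 3.** If $\Omega\ge D$, as in Theorem 4 of [4], then Theorem 1 gives $1-R\le\mu/2$ for homogeneous schemes. The modulus-based Jacobi method with $\Omega=D$ has $T_S=(I-D^{-1}A)\Pi_S$, and so $1-R\ge\mu/(4+\mu)$. Under this assumption, all the extra parameters together improve $1-R$ by a factor of at most $5/2$. The Jacobi method also supplies the order $\mu^{2/3}$ in the range $\mu_0<\mu\le1$ omitted from Theorem 2.

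## 5. Comparison with Projected SOR

We check, by the classical energy identity, that projected SOR is faster in the same measure. Near a nondegenerate solution it reduces to SOR for the principal submatrix $A_{SS}$ [9]. Choose the relaxation parameter so that the splitting matrix is

$$B=(2+\mu/2+\sqrt\mu)I-L-F,$$

and restrict all matrices to $S$. Then $B+B^T-A=2\sqrt\mu\,I$ and $\|B^Tv\|_2\le3\|v\|_A$, where $\|v\|_A^2=v^TAv$.

For an error $v$ with correction $d=B^{-1}Av$, we have $\|v\|_A^2=d^TB^Tv$, so $\|v\|_A\le3\|d\|_2$. Hence

$$\|v-d\|_A^2=\|v\|_A^2-2\sqrt\mu\,\|d\|_2^2\le\big(1-\tfrac29\sqrt\mu\big)\|v\|_A^2.$$

This bounds the Euclidean resolvent on $|\lambda|=1-\sqrt\mu/10$, uniformly in $m$ and $S$. The last step of the proof of Theorem 2 then gives $R\le1-\sqrt\mu/10$.

The experiments in [4] use a solution with $z>0$, so that $S$ is the whole grid. Method 1 can realize $G=B^{-1}$ with $l=1$, and near that solution it is then exactly SOR. Tests with this right-hand side alone therefore cannot reveal the barrier of Theorem 1.

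## 6. Conclusions

For the naturally ordered five-point matrix, the best grid-uniform local factor of homogeneous GMSMMTOR schemes is $1-\Theta(\mu^{2/3})$. Dropping the assumption $\Omega\ge D$ improves the rate by a factor of order $\mu^{-1/3}$. No number of splittings closes the remaining gap, of order at least $\mu^{-1/6}$, to projected SOR.

The lower bound does not cover other orderings, coefficients that oscillate throughout the grid, or the spectral radius on one fixed grid. We do not know whether Method 2 converges from every initial vector.
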